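# Birth of a Deep Circuit: Top-Down Learning from Near Misses in a Simplified Attention Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bietti et al. showed that an induction head can be assembled from the top down, one associative memory per gradient step. It has been unclear whether deep circuits can be learned this way, because composing many hidden permutations with complete in-context tables is exponentially hard for statistical query learners. We identify a property of the data under which top-down learning works at any depth: each wire of the circuit has a *near miss*, a wrong answer whose derivation breaks at that wire only.

We study a simplified softmax attention network with a residual stream and frozen embeddings, in which each head reads one table of facts. Token names in the data are exchangeable, and derivations satisfy a consistency condition that is automatic for trees. With orthonormal embeddings, population gradient descent from zero, on all layers at once, then learns any acyclic circuit of hidden permutations from final answers alone. Every step size $\eta$ works, and the number of steps is polynomial in the problem size, the inverse error and $1/\eta$. The proof represents the network exactly as a branching process. For chains with few broken links, we also prove a layerwise guarantee with finite samples and random embeddings. It needs width $\tilde O(\sqrt N)$ and $\tilde O(N)$ samples for vocabulary size $N$, up to factors polynomial in the table size.

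## 1 Introduction

Reasoning often alternates between two kinds of knowledge. A model looks up a fact in its context, translates the result using something stored in its weights, and uses the translation for the next lookup. Training usually reveals only the final answer. How does a layer far from the output find out what to store?

Bietti et al. [1] proposed an answer for the induction head [4]. Uniform attention already carries a weak signal about the label. The top memory learns from this signal, and each learned memory creates a gradient for the one below it. Their analysis covers three matrices trained in turn, with infinite data, large dimension and a partly linearized softmax.

Later work gives reasons to doubt that this mechanism scales. Wang et al. [2] proved that composing $L$ hidden permutations with $L$ in-context permutations has statistical query complexity $N^{\Omega(L)}$. Their positive results use labels for shorter compositions. Musat [3] found experimentally that stacked retrieval heads did not form without such labels.

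We show that, in a simplified attention model, suitable distractors can replace the intermediate labels. Suppose a wrong answer can be traced back through the context until a single link fails. Rejecting it requires only the part of the circuit from that link upward. Such answers train the circuit from the top, although every question has full depth. The difficulty is quantitative. Weak attention shrinks gradients at each layer and strong attention saturates, so either could cost a factor exponential in depth. We prove that no such factor arises.

Our contributions are the following.

- We introduce a task given by an arbitrary acyclic circuit of table lookups. Both the wiring and a permutation on each wire are hidden.
- We show that attention ratios in our model are probabilities in a Poisson branching process. When every wire has a near miss, this bounds the error by the gradient with no factor exponential in depth (Lemma 3).
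- With orthonormal embeddings, exchangeable names and coherent contexts containing near misses, simultaneous population gradient descent learns the circuit in polynomially many steps (Theorem 4). The memories appear from the top down.
- For chains with few broken links, one minibatch step per layer suffices with random embeddings (Theorem 6). In particular, when $N>10L^2$, erasing one unused entry from each table of the hard problem in [2] makes it learnable with polynomial time and data.

**Related work.** Training dynamics of induction heads in one or two layers are analyzed in [1, 5, 6, 7, 9]. Musat et al. [7, 8] use symmetry to confine training to a few coordinates, and our Lemma 1 is an instance of that idea. Our task is to solve the reduced dynamics at arbitrary depth. The closest deep guarantee is [2], which trains a self-attention network of logarithmic depth on easy-to-hard labels. Explicit and implicit curricula are also studied in [10, 11]. Our data and architecture differ from those of [2], and we use no intermediate labels. Retrieval along acyclic graphs was proposed as a benchmark in [3].

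Memory capacity with random embeddings is studied in [12, 13], and Vural et al. [14] give finite-sample guarantees for one attention layer. Our architecture is close to an end-to-end memory network [15]. The term "near miss" is Winston's [16]. Near misses play a role similar to restart distributions in policy optimization [17] and to staircase structure in Boolean learning [18].

## 2 Background

**Associative memories.** Given nearly orthonormal embeddings $\varphi(a)$ and $\kappa(b)$, the matrix $\sum_a\kappa(\pi(a))\varphi(a)^\top$ stores the map $\pi$. In [1], frozen random value matrices remap retrieved tokens to new, nearly orthogonal embeddings. The residual stream therefore holds the outputs of all earlier heads in superposition. A memory must learn which of them to read and how to translate it.

**The composition problem.** Let $\pi_1,\dots,\pi_L$ be hidden permutations of $[N]$. The input consists of uniform permutations $\sigma_1,\dots,\sigma_L$ and a uniform token $z_0$. The label is $\sigma_L\pi_L\cdots\sigma_1\pi_1(z_0)$. By [2, Theorem 2], a statistical query learner needs $N^{\Omega(L)}$ queries or tolerance $N^{-\Omega(L)}$. We use this result only for comparison.

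## 3 Synthetic Setup

**Circuits.** Let $N\ge2$. A circuit has input nodes, followed by table nodes $1,\dots,L$ and an output node $L+1$, which we picture at the top. Each table node has one or more incoming wires from earlier nodes. The output node has one wire, from node $L$. Every node has a path to the output.

There are $m$ wires in all. Wire $e$ has a source $s(e)$ and carries a permutation $\pi_e$ of $[N]$. Sources and permutations are shared by all examples and hidden from the learner.

**Contexts.** A context gives a token $z_u$ for each input node $u$ and a table of at most $T$ *facts* for each table node. A fact has a value in $[N]$ and one key in $[N]$ for each incoming wire. Within a table, the values are distinct and the key tuples are distinct.

The *correct fact* of table $\ell$ has key $\pi_e(z_{s(e)})$ on each incoming wire $e$, and its value is called $z_\ell$. A context is *valid* if all correct facts exist. Training contexts are always valid. The label is $y=\pi_{\rm out}(z_L)$.

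We treat an input node as a table with one keyless fact. We treat the output node as a table of $N$ facts, the *answers*, where answer $b$ has key $b$.

**Exchangeable names.** We assume that the data distribution is invariant under the following operation, for each non-output node $u$ and each permutation $\gamma$. Rename the values of $u$ by $\gamma$, and the keys on every wire $e$ leaving $u$ by $\pi_e\gamma\pi_e^{-1}$. Thus the pattern of matches between facts may have any distribution, but the tokens filling it are named at random.

**Near misses.** The *support* of a fact on wire $e$ is the fact of $s(e)$ whose value is mapped by $\pi_e$ to its key. If there is no such fact, the key *dangles*. A *trace* starts at an answer and follows a path of wires downward, moving from each fact to its support. It stops if a key dangles.

Let $F(b)$ be the set of wires on which some trace from answer $b$ dangles. This set is nonempty for $b\ne y$, because an incorrect fact always has a missing or incorrect support. We use three further terms.

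- Answer $b$ is a *near miss* for $e$ if $F(b)=\{e\}$.
- A context is *coherent* if any two traces from the same answer that reach the same node reach the same fact. This is automatic for *trees*, where each non-output node feeds exactly one wire.
- A context is *informative* if it is coherent and has a near miss for every wire.

**Example A: counterfactual runs.** Take any circuit and $N>m$. Start with the correct facts. For each non-output wire $e$, add a copy of the correct fact at the upper end of $e$, with a dangling key on $e$ and a fresh value. Continue this run by adding a fact with a fresh value to each table that depends on the altered one. Its keys match the run's new values where these exist, and the correct values elsewhere. Finally, name tokens at random.

Each table has at most $m$ facts, and each run ends in a coherent near miss for its wire. Any answer unsupported by table $L$ is a near miss for the output wire. So every circuit admits informative data with $T=m$.

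**Example B: one missing fact per table.** A *chain* has one input node $0$, and wire $\ell$ joins node $\ell-1$ to node $\ell$. Let $L<T<N$. Draw $T+1$ disjoint, randomly named runs through the tables, one of which starts at the query $z_0$. Choose $L$ distinct other runs at random and erase the $\ell$-th fact of the $\ell$-th one.

That run gives a near miss for wire $\ell+1$. An untouched incorrect run gives one for wire $1$. For $T=N-1$, this is the composition problem of Section 2 with one entry erased from each $\sigma_\ell$.

## 4 The Branching Process Viewpoint

### 4.1 A simplified deep architecture

Each non-output node $u$ has frozen value embeddings $\varphi_u(a)\in\mathbb R^d$. Each wire has frozen key embeddings $\kappa_e(b)\in\mathbb R^d$. Using separate embeddings at each node models the remapping in [1].

A fact $i$ is represented by the sum $\kappa_i$ of its key embeddings and by its value embedding $\varphi_i$. Starting from $x_0=\sum_{u\text{ input}}\varphi_u(z_u)$, layer $\ell$ computes

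$$
\alpha_i=\frac{\exp(\kappa_i^\top W_\ell x_{\ell-1})}{\sum_{i'\in\text{table }\ell}\exp(\kappa_{i'}^\top W_\ell x_{\ell-1})},
\qquad
x_\ell=x_{\ell-1}+\sum_{i\in\text{table }\ell}\alpha_i\varphi_i. \tag{1}
$$

The weights $\alpha$ of layer $L+1$ form the prediction $p$. We train the full matrices $W_1,\dots,W_{L+1}\in\mathbb R^{d\times d}$ on $\mathcal L=\mathbb E[-\log p(y)]$.

Compared with a standard transformer, keys and values arrive already paired, head $\ell$ is masked to table $\ell$, and only the query's residual stream is updated. Every softmax is exact, and every layer sees the outputs of all earlier layers.

### 4.2 Weights as memories, attention as an audit

We call the embeddings *orthonormal* if the $\varphi_u(a)$ form an orthonormal family and so do the $\kappa_e(b)$.

**Lemma 1 (Reduction to memory strengths).** With exchangeable names and orthonormal embeddings, population gradient descent from zero with step size $\eta$ has iterates

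$$
W_\ell=\sum_{e\text{ into }\ell}\beta_e\sum_{a,b}\Big(\mathbf 1\{b=\pi_e(a)\}-\frac1N\Big)\kappa_e(b)\varphi_{s(e)}(a)^\top, \tag{2}
$$

where $\beta^{t+1}=\beta^t-\frac{\eta}{N-1}\nabla_\beta\mathcal L(\beta^t)$.

The lemma says nothing about whether the strengths $\beta_e$ grow. To study them, let $w_i$ be the attention on fact $i$ divided by the attention on the correct fact of the same table. Define

$$
Z_u=\sum_{i\in\text{table }u}w_i,\qquad g_e=\frac{\beta_e}{Z_{s(e)}}.
$$

We call $g_e$ the *gain* of wire $e$. The loss on a context is $\log Z_{L+1}$.

Now consider a random *audit* of the circuit. One auditor starts at the output. Each auditor at a node sends an independent $\mathrm{Poisson}(g_e)$ number of new auditors down each incoming wire $e$.

**Lemma 2 (Attention as a branching process).** Fix a valid context and strengths $\beta\ge0$. Let $i_e$ be the support of fact $i$ on wire $e$, and put $w_{i_e}=0$ if the key dangles. Then

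$$
w_i=\exp\Big(-\sum_{e\text{ into the node of }i}g_e(1-w_{i_e})\Big)\in[0,1]. \tag{3}
$$

In each coordinate of $\beta$, every $w_i$ is nonincreasing and every gain is nondecreasing. If the context is coherent, then for every answer $b$,

$$
w_b=\mathbb P\big(\text{no auditor crosses a wire of }F(b)\big). \tag{4}
$$

The network thus weights each wrong answer by the probability that an audit overlooks its flaws.

## 5 Theoretical Results on Learning Dynamics

**Finding signal at every depth.** Let $\xi_e$ be the probability that the audit visits the upper end of $e$ but never crosses $e$. On an informative context with $n_e$ near misses for $e$, put $A_e=n_e\xi_e/Z_{L+1}$. On other contexts put $A_e=0$.

**Lemma 3 (Error forces progress).** For every valid context and all $\beta'\ge\beta\ge0$,

$$
\log Z_{L+1}(\beta)-\log Z_{L+1}(\beta')\ \ge\ \sum_eA_e(\beta)\Big(1-e^{-(\beta'_e-\beta_e)/T}\Big). \tag{5}
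$$

If the context is informative, then

$$
\sum_eA_e\ \ge\ \frac{1-p(y)}{T}. \tag{6}
$$

On informative contexts this gives $1-p(y)\le T^2\|\nabla_\beta\log p(y)\|_1$ for all $\beta\ge0$. An audit that overlooks a flaw must stop at some wire, and the near miss for that wire turns this event into a gradient.

**An illustrative example.** In a chain, write $f_j(x)=e^{-g_j(1-x)}$. The near miss for wire $\ell$ has weight $f_{L+1}\circ\cdots\circ f_\ell(0)$, which is a Galton–Watson extinction probability. If all gains equal one, the audit survives $j$ generations with probability asymptotic to $2/j$ [19], so its reach decays only polynomially. If gains are small, the audit dies near the top, and the gradient concentrates there.

**Learning the circuit with gradient descent.** Let $D(e)$ be the number of wires on a shortest path that starts with $e$ and ends at the output.

**Theorem 4 (Top-down learning at any depth).** Consider any circuit with $m$ wires and any distribution of valid contexts with exchangeable names. Suppose a context is informative with probability at least $1-\delta>0$. Use model (1) with orthonormal embeddings. Run population gradient descent on all matrices simultaneously, from zero, with any fixed step size $\eta>0$.

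1. On every valid context, the probability $p_t(y)$ of the correct answer is nondecreasing in $t$.
2. For every $\varepsilon>0$, we have $\mathbb E[1-p_t(y)]\le\varepsilon+\delta$ and $\mathcal L\le(\varepsilon+\delta)(1+\log N)$ whenever
$$
t\ \ge\ \Big(\frac T\varepsilon+\frac{mNT^4}{\eta\varepsilon^2}\Big)\log N.
$$
3. The strength $\beta^t_e$ is zero for $t<D(e)$ and positive for $t\ge D(e)$. Once all strengths are positive, $y$ is the unique most likely answer on every valid context.

By (2), the trained matrices then display both the hidden wiring and the hidden permutations. The bound on $\eta t$ stays polynomial as $\eta\to0$, so the result does not rely on large steps.

Some broken derivations are necessary.

**Proposition 5 (No dangling keys, no learning).** In the setting of Lemma 1, suppose the circuit is a tree and no key on wire $e$ ever dangles. Then $e$ and all wires below it have strength zero forever.

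With complete permutation tables, gradient descent therefore never moves. After the erasures of Example B, Theorem 4 applies with $\delta=0$.

**Finite samples and finite dimension.** We now turn to the regime left open in [1], using a top-down schedule like theirs. Start from zero. For $\ell=L+1,L,\dots,1$, take one gradient step on $W_\ell$ with $n$ fresh examples. Choose its step size so that

$$
\max_{b,\ a,\ u<\ell}\big|\kappa_\ell(b)^\top W_\ell\,\varphi_u(a)\big|=T. \tag{7}
$$

This rule uses no hidden information.

**Theorem 6 (One minibatch step per layer).** There is an absolute constant $C$ with the following property. Consider a chain with exchangeable names and exactly $T<N$ facts per table. Suppose that on each of the wires $2,\dots,L$, at most $k$ keys dangle and a near miss exists with probability at least $1/2$. Assume $k\ge1$ and $T\ge10kL^2$.

Draw all embeddings independently and uniformly from the unit sphere. If $\delta\in(0,1)$ and

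$$
d\ge T^C\sqrt N\log(N/\delta),\qquad n\ge T^CN\log(N/\delta),
$$

then the following holds with probability at least $1-\delta$. On every valid context with at most $T$ facts per table, the trained network's correct logit exceeds all others by at least $T/2$.

Example B satisfies these hypotheses with $k=1$ when $T\ge10L^2$. We have not optimized the power of $T$. The powers of $N$ are the natural ones: storing a permutation at bounded precision needs $d^2\gtrsim N$, and seeing every key needs at least $N/T$ examples.

Two ideas keep errors from growing exponentially. Rule (7) makes the audit nearly critical during training, so perturbations are not amplified. Symmetry also prevents errors in upper layers from changing the direction of the next gradient at first order.

## 6 Discussion

In our model, the top-down mechanism of [1] extends to circuits of any depth. What drives it is the structure of the distractors. Contexts in which every derivation is intact can give no gradient at all, while one near miss per wire gives polynomial convergence. This suggests testing whether deliberately broken distractors help full transformers learn multi-step retrieval. We report no experiments.

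Several limits remain. Theorem 4 uses exact population gradients and zero initialization. Theorem 6 tolerates sampling and embedding noise, but is layerwise and restricted to chains. We have not proved a guarantee for simultaneous minibatch training. Both theorems need exchangeable names and one table per head. Finally, our contexts are correlated with the hidden permutations, which a purpose-built algorithm could also exploit. The results show that gradient descent on the final-answer loss needs no such design.

## Appendix A. Population Dynamics

Throughout the proofs, relabel the keys on each wire so that $\pi_e$ is the identity. Let $P=I-\mathbf 1\mathbf 1^\top/N$.

For a wire $e$ into $\ell$ and a node $u$ before $\ell$, define the *score block* $M^{e,u}_{b,a}=\kappa_e(b)^\top W_\ell\varphi_u(a)$. Let $q_u(a)$ be the attention on the fact of $u$ with value $a$, or zero if there is none. For an input node, $q_u$ is the indicator of $z_u$. A fact with keys $(b_e)$ has score

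$$
\sum_{e,u}(M^{e,u}q_u)_{b_e}.
$$

Hence the blocks determine the network for arbitrary embeddings. "Strengths $\beta$" means that $M^{e,s(e)}=\beta_eP$ and all other blocks vanish. Lemmas 2 and 3 use only this description.

### A.1 Proof of Lemma 1

The gradient in $W_\ell$ lies in the span of the matrices $\kappa_e(b)\varphi_u(a)^\top$ indexed above. These are orthonormal, so gradient descent on $W$ is gradient descent on the blocks.

Renaming node $u$ permutes the columns of each block $M^{e,u}$ and the rows of each block whose wire leaves $u$. This action is orthogonal, and it preserves $\mathcal L$ by exchangeability. At a point fixed by all renamings, the gradient is therefore also fixed. So its $(e,u)$ block is constant if $u\ne s(e)$, and has the form $cI+c'\mathbf 1\mathbf 1^\top$ if $u=s(e)$.

Adding a constant to one column of a block shifts all scores in that table equally, which leaves the loss unchanged. Every gradient block thus has zero column sums. It follows that the block is zero if $u\ne s(e)$, and a multiple of $P$ otherwise. Induction gives (2), and $\|P\|_F^2=N-1$ gives the update. ∎

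### A.2 Proof of Lemma 2

The score of fact $i$ is $\sum_e\beta_e(w_{i_e}/Z_{s(e)}-1/N)$. Every support of a correct fact is correct and has weight one. Subtracting the correct fact's score gives (3).

For monotonicity, use induction over nodes. Suppose the weights in earlier tables lie in $[0,1]$ and are nonincreasing in $\beta$. Then $g_e$ and $1-w_{i_e}$ are nonnegative and nondecreasing. By (3), the weights in the next table have the same two properties.

For (4), assign to each auditor the fact reached by tracing $b$ along its line of ancestors. If $X\sim\mathrm{Poisson}(g)$, then $\mathbb E[w^X]=e^{-g(1-w)}$. So (3) is also the recursion for the probability that no descendant of an auditor at $i$ meets a dangling key.

An auditor that meets a dangling key crosses a wire of $F(b)$. Conversely, suppose an auditor crosses $e\in F(b)$. Either its trace has already dangled, or it has reached a fact at the upper end of $e$. By coherence, that fact is the one whose key on $e$ dangles. The two events coincide. ∎

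### A.3 Proof of Lemma 3

If the context is not informative, (5) is just monotonicity. Assume it is informative, and use primes for quantities at $\beta'$. Since $Z'_{s(e)}\le Z_{s(e)}\le T$,

$$
g'_e\ge g_e+x_e,\qquad\text{where } x_e=(\beta'_e-\beta_e)/T.
$$

Let $b$ be a near miss for $e$, and let $Y$ be the number of auditors at the upper end of $e$. By (4), $w_b=\mathbb E[e^{-g_eY}]$.

Regard the gains as free parameters. The law of $Y$ does not depend on $g_e$, because the circuit is acyclic. By (3), $w_b$ is nonincreasing in every gain. We can therefore bound $w'_b$ from above by raising only $g_e$, and only by $x_e$. This gives

$$
w_b-w'_b\ \ge\ \mathbb E\big[e^{-g_eY}(1-e^{-x_eY})\big]\ \ge\ (1-e^{-x_e})\,\mathbb E\big[e^{-g_eY}\mathbf 1\{Y\ge1\}\big]=(1-e^{-x_e})\,\xi_e.
$$

Near misses for different wires are different answers, and no other weight increases. Summing and using $\log Z-\log Z'\ge(Z-Z')/Z$ proves (5).

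For (6), take a wrong answer $b$, a wire $e\in F(b)$, and a path from the output down through $e$. Suppose no auditor crosses $e$. Then the first uncrossed wire on this path has a visited upper end. By (4) and a union bound,

$$
w_b\le\sum_{e'}\xi_{e'}\le\sum_{e'}n_{e'}\xi_{e'}.
$$

Apply this to the at most $T-1$ wrong answers supported by table $L$. The remaining wrong answers are the near misses for the output wire, and their total weight is $n_{\rm out}\xi_{\rm out}$. Hence $Z_{L+1}-1\le T\sum_en_e\xi_e$. Dividing by $Z_{L+1}=1/p(y)$ gives (6). ∎

### A.4 Proof of Theorem 4

By Lemma 2, $\nabla_\beta\mathcal L\le0$ whenever $\beta\ge0$. Lemma 1 then shows that the strengths are nonnegative and nondecreasing. Part 1 follows from Lemma 2.

For part 2, let $\bar A_e=\mathbb EA_e(\beta^t)$. Taking an infinitesimal increment in (5) gives $-\partial_e\mathcal L\ge\bar A_e/T$. Therefore

$$
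\beta^{t+1}_e-\beta^t_e\ge\frac{\eta\bar A_e}{NT}.
$$

Put $c=\eta/(NT^2)$. Apply (5) to the whole step, then use $1-e^{-x}\ge x/(1+x)$ and Cauchy–Schwarz:

$$
\mathcal L(\beta^t)-\mathcal L(\beta^{t+1})\ \ge\ \sum_e\frac{c\bar A_e^2}{1+c\bar A_e}\ \ge\ \frac{c\,(\sum_e\bar A_e)^2}{m+c\sum_e\bar A_e}.
$$

Let $r_t=\mathbb E[(1-p_t(y))\mathbf 1\{\text{informative}\}]$, which is nonincreasing by part 1. By (6), $\sum_e\bar A_e\ge r_t/T$. If $r_t>\varepsilon$, each of the first $t$ steps thus lowers the loss by more than

$$
\Big(\frac T\varepsilon+\frac{mNT^4}{\eta\varepsilon^2}\Big)^{-1}.
$$

The loss starts at $\log N$ and is nonnegative, so $r_t\le\varepsilon$ for the stated $t$. Other contexts add at most $\delta$ to the error. The loss bound follows from $p(y)\ge1/N$ and the inequality $-\log p\le(1-p)(1-\log p)$.

For part 3, suppose that at time $t$ exactly the wires with $D(e)\le t$ have positive strength. This holds at $t=0$.

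If $D(e)=t+1$, the audit reaches the upper end of $e$ with positive probability. Then $\bar A_e>0$, so $\beta_e^{t+1}>0$. If $D(e)>t+1$, every wire leaving the upper end of $e$ has strength zero. The loss then does not depend on $\beta_e$, which stays zero. This completes the induction.

Finally, let all strengths be positive. Every incorrect fact has a missing or incorrect support, so induction in (3) gives it weight less than one. ∎

### A.5 Proof of Proposition 5

Suppose $e$ and all wires below it have strength zero. Every fact of $s(e)$ then has weight one. Since no key on $e$ dangles, each term $g_e(1-w_{i_e})$ vanishes for every value of $\beta_e$. Hence $\partial_e\mathcal L=0$.

In a tree, lower wires affect the loss only through $e$. As $\beta_e=0$, their derivatives vanish too. Induction on $t$ finishes the proof. ∎

## Appendix B. Finite Samples and Random Embeddings

This appendix proves Theorem 6. Concatenate the score blocks of layer $\ell$ into $M_\ell\in\mathbb R^{N\times N\ell}$. Let $h_\ell=(q_0,\dots,q_{\ell-1})$, so that the scores are entries of $M_\ell h_\ell$. Write $\|\cdot\|_{\max}$ for the largest absolute entry, and set

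$$
Q_\ell=[0,\dots,0,P],\qquad B=\frac{TN}{N-1}\in[T,T+1],
$$

$$
r=\frac1{1000L^3},\qquad \epsilon=\frac{r^3}{160T^4L},\qquad \tau=\frac{\epsilon}{20T}.
$$

We show by downward induction that the step on layer $\ell$ produces

$$
\|M_\ell-BQ_\ell\|_{\max}\le\epsilon. \tag{8}
$$

Just before that step, $M_1,\dots,M_\ell$ vanish and $M_j=BQ_j+E_j$ for $j>\ell$. Write $E=(E_j)_{j>\ell}$, and call $E=0$ the *reference point*.

For a fixed training context, let $f(\psi,E)$ be the loss when $\psi_b$ is added to the score of key $b$ in layer $\ell$. Put $\zeta(E)=\nabla_\psi f(0,E)$. This vector sums to zero and is supported on the keys of table $\ell$. The gradient in $M_\ell$ is $\zeta(E)h_\ell^\top$, and $h_\ell$ does not depend on $E$.

In a chain, distinct facts have distinct supports. So for $\ell\le j\le L$, all but at most $kL$ facts of table $j$ trace back to table $\ell$. These facts have weight one at the reference point. Thus $T-kL\le Z_j\le T$ there, and

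$$
1\le g_{j+1}\le\frac{T+1}{T-kL}\le1+\frac1L\qquad(\ell\le j\le L). \tag{9}
$$

### B.1 Stability near criticality

**Lemma 7.** If $\|E\|_{\max}\le\epsilon$, then $\|\zeta(E)\|_1\le1/r$. Moreover, $\zeta(E)=\zeta(0)+\zeta^{(1)}(E)+\zeta^{(2)}(E)$, where $\zeta^{(1)}$ is the linear Taylor term and

$$
\|\zeta^{(1)}(E)\|_1\le\epsilon/r^2,\qquad\|\zeta^{(2)}(E)\|_1\le2\epsilon^2/r^3.
$$

*Proof.* Allow complex $\psi$ and $E$ with entries of modulus at most $r$. Let the *gap* $\Delta_i$ be the correct score minus the score of $i$, so that $w_i=e^{-\Delta_i}$. Plain symbols denote reference values and tildes denote perturbed values. Let $\rho_j$ be the largest $|\tilde\Delta_i-\Delta_i|$ in table $j$. Then $\rho_\ell\le2r$.

Put $\theta=1/(12L)$. On the polydisc of radius $\theta$ around the reference gaps of table $j$, we have $|\tilde w_i-w_i|\le2\theta w_i$. Hence

$$
|\tilde Z_j|\ge(1-2\theta)Z_j,\qquad\sum_i|\tilde w_i|\le(1+2\theta)Z_j,\qquad|\tilde w_i|+|1-\tilde w_i|\le1+4\theta.
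$$

In particular, the attention vector has $\ell_1$ norm at most $2$.

A gap in table $j+1$ is a sum of two terms. The first is $B(1-\tilde w)/\tilde Z_j$, where $\tilde w$ is the weight of the support. As a function of the gaps of table $j$, its gradient on the polydisc has $\ell_1$ norm at most

$$
\frac B{|\tilde Z_j|}\Big(|\tilde w|+|1-\tilde w|\frac{\sum_i|\tilde w_i|}{|\tilde Z_j|}\Big)\le g_{j+1}\frac{(1+4\theta)(1+2\theta)}{(1-2\theta)^2}\le g_{j+1}e^{12\theta}\le e^{2/L}.
$$

The second term is a difference of two entries of $E_{j+1}\tilde h_{j+1}$. Its modulus is at most $4r(L+1)\le8Lr$. So, as long as $\rho_\ell,\dots,\rho_j\le\theta$,

$$
\rho_{j+1}\le e^{2/L}\rho_j+8Lr.
$$

There are at most $L$ such steps. By induction, every $\rho_j\le e^2(2+8L^2)r<\theta$. Thus $|\tilde Z_{L+1}/Z_{L+1}-1|\le1/6$. It follows that $f$ is holomorphic on this domain and that $|f(\psi,E)-f(0,0)|\le1$.

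Cauchy's estimate in each direction $\psi$ with $\|\psi\|_\infty=1$ gives $\|\zeta(E)\|_1\le1/r$ for all $\|E\|_{\max}\le r$. Now let $\|E\|_{\max}\le\epsilon$, and apply the estimate to $z\mapsto\zeta(zE)$ on $|z|\le r/\epsilon$. The $j$-th Taylor coefficient has $\ell_1$ norm at most $(\epsilon/r)^j/r$. Summing over $j\ge2$ finishes the proof. ∎

### B.2 The population signal

**Lemma 8.** At the reference point, $-\partial\mathcal L/\partial\beta_\ell\ge1/(2T^2)$.

*Proof.* For $\ell=L+1$, the prediction is uniform and $q_L$ is uniform on $T$ tokens including $y$. The quantity equals $1/T-1/N\ge1/(2T^2)$.

Let $\ell\le L$, and use dots for derivatives in $\beta_\ell$ at zero. By Lemma 2, $\dot w_i\le0$ for all facts in all contexts.

Consider a context with a near miss for wire $\ell$. Such contexts have probability at least $1/2$. For $\ell=1$ they have probability one, because at least $T-kL-1\ge1$ incorrect facts of table $L$ trace back to table $1$.

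Along the trace of this near miss, all reference gaps are zero. The gap in table $\ell$ has derivative $1/Z_{\ell-1}\ge1/T$. By (3) and (9), each later layer multiplies this derivative by a gain of at least one. So the near miss has $-\dot w\ge1/T$, and also $-\dot Z_L\ge1/T$. Consequently

$$
\dot g_{L+1}=-g_{L+1}\dot Z_L/Z_L\ge1/T^2.
$$

Each unsupported answer has weight $e^{-g_{L+1}}$. Let $U$ be their total weight, so that $Z_{L+1}\le T+U$. Then

$$
-\dot Z_{L+1}\ge\frac1T+\frac U{T^2}\ge\frac{Z_{L+1}}{T^2}.
$$

Divide by $Z_{L+1}$ and take expectations. ∎

**Lemma 9.** If $\|E\|_{\max}\le\epsilon$, then

$$
\mathbb E[\zeta(E)h_\ell^\top]=-\mu(Q_\ell+R),\qquad\mu\ge\frac1{4NT^2},
$$

where every row and every column of $R$ has $\ell_1$ norm at most $\tau$.

*Proof.* Split the expectation as $G_0+G_1(E)+G_2(E)$ according to Lemma 7. The symmetry argument of Appendix A.1 shows that $G_0$ is a multiple of $Q_\ell$.

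We claim that $G_1(E)$ is one too. The map $G_1$ is a block of the Hessian of an invariant function at a fixed point, so it commutes with renamings. By linearity, assume that only one $E_j$ is nonzero.

Since $j-1\ge\ell$, renaming node $j-1$ acts trivially on the coordinates of $M_\ell$. We may therefore average $E_j$ over these renamings without changing $G_1(E)$. The average is a multiple of $Q_j$ plus a matrix with identical rows. The latter shifts all scores equally and has no effect. As $Q_j$ is fixed by all renamings, so is $G_1(E)$. Its columns sum to zero, so it is a multiple of $Q_\ell$, as in Appendix A.1.

Write $G_0+G_1(E)=-\mu Q_\ell$ and take the inner product with $Q_\ell$. Using $\|Q_\ell h_\ell\|_\infty\le1$ with Lemmas 7 and 8 gives

$$
\mu(N-1)\ge\frac1{2T^2}-\frac\epsilon{r^2}\ge\frac1{4T^2}.
$$

If $\ell=L+1$, then $G_2=0$. Otherwise, each key occurs in table $\ell$ with probability $T/N$, each entry of $h_\ell$ has mean $1/N$, and $\|h_\ell\|_1\le L$. So each row and column of $G_2$ has $\ell_1$ norm at most $2TL\epsilon^2/(Nr^3)$. Dividing by $\mu$ gives at most $8T^3L\epsilon^2/r^3=\tau$. ∎

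### B.3 Sampling and embedding noise

Set $\Lambda=\log(32N^2L^2/\delta)$, $\nu=\sqrt{2\Lambda/d}$ and $H=8LT^2/r$. Since $L\le T$ and $T\ge10$, both $H$ and $1/\tau$ are bounded by fixed powers of $T$. For large enough $C$, the hypotheses of the theorem therefore give

$$
\nu\le\tau,\qquad\nu^2\sqrt{N(L+1)}\le\tau,\qquad n\ge8TNH^2\Lambda/\tau^2. \tag{10}
$$

We use two standard bounds. Each fails with probability at most $2e^{-\Lambda}$.

- **Spherical bound.** For a fixed unit vector $a$, independent uniform unit vectors $a_i$ and fixed coefficients $v_i$, we have $|\sum_iv_i\langle a,a_i\rangle|\le\nu\|v\|_2$. This follows from $\mathbb Ee^{t\langle a,a_i\rangle}\le e^{t^2/(2d)}$.
- **Hilbert space Bernstein bound** (due to Pinelis; see [20, Lemma 2]). If $\|Y\|\le J$ and $\mathbb E\|Y\|^2\le V$, the mean of $n$ independent copies lies within $2J\Lambda/n+\sqrt{2V\Lambda/n}$ of $\mathbb EY$.

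Work on the event that distinct value embeddings have inner products at most $\nu$ in absolute value. Let $K$ have columns $\kappa_\ell(b)$, and let $\Phi$ have columns $\varphi_u(a)$ for $u<\ell$. Let $\hat G$ be the batch mean of $\zeta(E)h_\ell^\top$. The batch gradient in $W_\ell$ is $K\hat G\Phi^\top$. By (7), the new score matrix is

$$
M_\ell=\frac{T\,S}{\|S\|_{\max}},\qquad\text{where } S=-\frac1\mu K^\top K\,\hat G\,\Phi^\top\Phi.
$$

Fix a column index $c$, with basis vector $\mathbf e_c$, and put $\omega=\Phi^\top\Phi\,\mathbf e_c$. Then $\|\omega-\mathbf e_c\|_\infty\le\nu$ and $\|\omega\|_\infty\le1$. By (10), $\nu\|\omega\|_2\le2\tau$. Column $c$ of $S$ is $K^\top Kv$, where $v=-\hat G\omega/\mu$.

**Controlling the mean.** Condition on the earlier batches and on all embeddings except $K$. Lemma 9 gives $\bar v:=\mathbb Ev=(Q_\ell+R)\omega$. Rows of $Q_\ell$ have $\ell_1$ norm at most $2$, and $\|Q_\ell\|_{\rm op}=1$. The Schur test gives $\|R\|_{\rm op}\le\tau$. Hence

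$$
\|\bar v-Q_\ell\mathbf e_c\|_\infty\le3\tau,\qquad\nu\|\bar v\|_2\le4\tau.
$$

**Controlling the batch.** The vector $v$ is the mean of $n$ independent copies of $Y=-\zeta\,\langle h_\ell,\omega\rangle/\mu$. We have

$$
|\langle h_\ell,\omega\rangle|\le\min\{2L,\ (h_\ell)_c+2L\nu\},\qquad\mathbb E(h_\ell)_c^2\le\frac1N,\qquad\mathbb E\zeta_b^2\le\frac T{Nr^2}.
$$

For $\ell\le L$, the last bound follows from Lemma 7 and the support of $\zeta$. For $\ell=L+1$, it follows from $\zeta=\mathbf 1/N-\mathbf e_y$. Since $2L/(r\mu)\le NH$, we obtain

$$
\|Y\|_2\le NH,\qquad\mathbb EY_b^2\le TNH^2,\qquad\nu^2\,\mathbb E\|Y\|_2^2\le2H^2(N\nu^2+N^2\nu^4)\le TNH^2.
$$

Apply the Bernstein bound to each $Y_b$ and to $\nu Y$. By (10),

$$
\|v-\bar v\|_\infty\le\tau,\qquad\nu\|v-\bar v\|_2\le\tau.
$$

**Controlling the keys.** Up to now $W_\ell$ has been zero, so $K$ has affected neither the earlier steps nor $\hat G$. Thus $K$ is independent of $v$. Conditioning on $v$ and $\kappa_\ell(b)$, the spherical bound gives

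$$
|(K^\top Kv)_b-v_b|\le\nu\|v\|_2\le5\tau.
$$

Together, these estimates give $\|S-Q_\ell\|_{\max}\le9\tau$. Since $B\|Q_\ell\|_{\max}=T$,

$$
\|M_\ell-BQ_\ell\|_{\max}\le\big|T-B\|S\|_{\max}\big|+B\|S-Q_\ell\|_{\max}\le18B\tau\le\epsilon.
$$

This proves (8). Over all layers we have used at most $4N^2(L+1)^2\le16N^2L^2$ concentration events. The total failure probability is at most $\delta$.

### B.4 Correctness of the trained network

Assume (8) for every layer, and take any valid context with at most $T$ facts per table. Suppose $q_{\ell-1}(z_{\ell-1})\ge7/8$, which holds for $\ell=1$. Every other token then has mass at most $1/8$. The correct score in layer $\ell$ therefore exceeds every other score by at least

$$
\tfrac34B-2(L+1)\epsilon\ \ge\ T/2.
$$

For $\ell\le L$, this gives $q_\ell(z_\ell)\ge1-Te^{-T/2}\ge7/8$, because $T\ge10$. By induction, the margin $T/2$ holds at the output layer. This proves Theorem 6. ∎
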